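# THE EXACT WARM-START RADIUS OF THE GAUSS-NEWTON METHOD FOR LOW-RANK APPROXIMATION OF POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a warm start is retained by the Gauss-Newton method of Liu, Wen and Zhang for minimizing $\|XX^T-A\|_F$ over $X\in\mathbb R^{n\times k}$, when $A$ is positive definite and $\lambda_k>\lambda_{k+1}$. Subspace iteration converges from every start at an angle below $\pi/2$ to the dominant eigenspace. For the Gauss-Newton method, the largest angle that guarantees convergence to a minimizer from every basis is exactly
$$\arcsin\sqrt{(\lambda_k-\lambda_{k+1})/(\lambda_1-\lambda_{k+1})}.$$
This holds for each such $A$ and each continuous step size rule with values in $(0,1]$ and divergent sum. It follows from a characterization, up to a null set, of the subspaces all of whose bases are successful starts. For the unit step and $\lambda_1\ge2\lambda_k$, we also find, up to absolute constants, the worst amplification of a small initial error in terms of the scaling of the basis. For $k\ge2$, almost every accurate orthonormal start is lost in two unit steps in the limit $\lambda_1\to\infty$. In contrast, rescaling the basis once gives the error bound of subspace iteration, up to a factor of two, within an absolute radius.

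**Key words.** Eigenvalue decomposition, Gauss-Newton methods, warm start, convergence region, lower bounds

**AMS subject classification.** 15A18, 65F15, 65K05, 90C26

## 1. Introduction.

Dominant eigenspaces are often needed for a whole sequence of related matrices. First-order methods for matrix completion and robust principal component analysis, for instance, require one at every outer iteration. An eigensolver used in this way should exploit the approximation left by the previous call.

Simultaneous subspace iteration has a complete guarantee of this kind. Let $A\succ0$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. **We assume throughout that $A\succ0$ and $\lambda_k>\lambda_{k+1}$.** Let $\theta(X)$ be the largest principal angle between the ranges of $X\in\mathbb R^{n\times k}$ and $Q=[q_1,\dots,q_k]$. If $\theta(X)<\pi/2$, then (see [4])
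$$\tan\theta(A^iX)\le(\lambda_{k+1}/\lambda_k)^i\tan\theta(X).\tag{1}$$
The error never grows, and neither $\lambda_1$ nor the choice of basis matters.

Liu, Wen and Zhang [3] proposed a Gauss-Newton (GN) method that has the same asymptotic factor and needs no orthogonalization. Warm starting is the first motivation listed in their conclusions. They proved that the unit-step method converges to the minimum from some neighborhood of the solution set, and left the size of that region open [3, Theorem 4.2 and Section 4.6]. We ask how far their result can be improved toward (1).

The method has since been used inside a general eigensolver [7], and extended to other losses with a line search [6]. Zhou, Liu and Xu [8] studied a stochastic version. They observed that the trace of $A$ on the range of $X$ is nondecreasing along the continuous-time limit. Our Proposition 2.1 is a discrete refinement of that observation. For the related scaled gradient method, a local convergence region for targets of exact low rank is given in [5], and the benefit of a Nyström initialization is shown in [2]. We know of no earlier sharp convergence radius, or lower bound for warm starts, for the GN method.

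### 1.1. The SLRP Model and the GN Iteration.

The symmetric low-rank product (SLRP) model is
$$\min_{X\in\mathbb R^{n\times k}}f(X):=\tfrac12\|XX^T-A\|_F^2 .$$
Its minimum $f^*$ is attained exactly when $XX^T=A_k:=\sum_{j\le k}\lambda_jq_jq_j^T$. For $X$ of full rank, let $Y=X(X^TX)^{-1}$, and let $P=XY^T$ be the orthogonal projector onto the range $\mathcal R(X)$. The iteration of [3] is
$$X^{i+1}=X^i+\alpha^iS(X^i),\qquad S(X)=(I-\tfrac12P)AY-\tfrac12X.\tag{2}$$

A *step sequence* has $\alpha^i\in(0,1]$ and $\sum_i\alpha^i=\infty$. An *admissible rule* assigns a step sequence to every full-rank $X^0$, with each $\alpha^i$ continuous in $X^0$. The unit step of the practical algorithm in [3] is admissible. By Proposition 2.2 below, so is the rule
$$\alpha^i=\min\{1,\sigma_{\min}^3(X^i)/\|\nabla f(X^i)\|_F\}$$
of its theoretical algorithm.

We describe a start by two further quantities. The first depends only on $\mathcal U=\mathcal R(X)$:
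$$\mu(X)=\mu(\mathcal U):=\max\{y^TAy:\ y\perp\mathcal U,\ \|y\|=1\}.$$
The second measures the scaling of the basis. The *mismatch* $\operatorname{mis}(X)$ is the least $\chi\ge1$ such that
$$\chi^{-1}PAP\preceq XX^T\preceq\chi PAP.$$

### 1.2. Contributions.

Our main result is a dichotomy. If $\mu(\mathcal U)<\lambda_k$, every basis of $\mathcal U$ leads to the minimum. For almost every $\mathcal U$ with $\mu(\mathcal U)>\lambda_k$, every admissible rule fails from some basis of $\mathcal U$. This gives the exact radius stated in the abstract. The radius can be arbitrarily small even when $\lambda_{k+1}/\lambda_k$ is tiny, and no admissible damping enlarges it.

We then quantify the role of the basis for the unit step. Suppose that $\lambda_1\ge2\lambda_k$ and $\chi\ge3$. Over starts with mismatch at most $\chi$, the worst amplification of a small subspace error, in the Frobenius norm, has the order
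$$\Gamma=\left(\frac{\lambda_1}{\lambda_k-\lambda_{k+1}+\lambda_k/\log\chi}\right)^{1/2}.\tag{3}$$
We also show that, for $k\ge2$, almost every accurate orthonormal start is lost as $\lambda_1\to\infty$. Starts with mismatch one satisfy (1) up to a factor of two, within a radius independent of $A$, $n$ and $k$.

All the examples come from poorly scaled bases, and the main ones use a column that is much too long. Such a column shrinks for many steps while hardly changing direction. Meanwhile the other columns solve an eigenvalue problem on its orthogonal complement. Solving that problem can rotate a wanted eigenvector out of the range.

### 1.3. Organization and notation.

Section 2 collects properties of one GN step. Section 3 states and proves the main results, and Section 4 concludes.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $P^\perp=I-P$. We write $s(X)=\|P^\perp Q\|_F$ for the Euclidean norm of the vector of sines of the principal angles. Quantities formed from $X^i$ or $X^+$ carry the subscript $i$ or $+$. "Almost every" refers to the invariant measure on the Grassmannian. The letters $c,C$ denote positive absolute constants that may change from line to line.

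## 2. Properties of the GN Step.

For $X$ of full rank put
$$\Psi=Y^TAY,\qquad N=P^\perp AY,\qquad B=P^\perp AP^\perp .$$
Then $\mu=\|B\|$ and $\operatorname{mis}(X)=\max\{\|\Psi\|,\|\Psi^{-1}\|\}$. Also $AY=X\Psi+N$ and $S=\frac12X(\Psi-I)+N$. Hence $X^+=X+\alpha S$, with $\alpha\in(0,1]$, satisfies
$$X^+=(I+K)XJ,\qquad J=(1-\tfrac\alpha2)I+\tfrac\alpha2\Psi\succ0,\qquad K=\alpha NJ^{-1}Y^T.\tag{4}$$
Thus $X^+$ has full rank, and its range is the graph of $K:\mathcal R(X)\to\mathcal R(X)^\perp$. The singular values of this map are the tangents of the angles between the two ranges. Since $SX^T+XS^T=A-B-XX^T$, we also have
$$X^+(X^+)^T=(1-\alpha)XX^T+\alpha(A-B)+\alpha^2SS^T.\tag{5}$$

Let $h$ be the smallest Ritz value of $A$ on $\mathcal R(X)$, and define the trace defect
$$e:=\operatorname{tr}B-\sum_{j>k}\lambda_j=\sum_{j\le k}\lambda_j\|P^\perp q_j\|^2-\sum_{j>k}\lambda_j\|Pq_j\|^2 .\tag{6}$$
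In each of the last two sums the squared norms add up to $s^2$. Together with Cauchy interlacing, this gives
$$(\lambda_k-\lambda_{k+1})s^2\le e\le\lambda_1s^2,\qquad h\ge\lambda_k-e,\qquad \mu\le\lambda_{k+1}+e.\tag{7}$$
Clearly $h\ge\lambda_k\cos^2\theta$. Finally, $B=P^\perp(A-XX^T)P^\perp$ and interlacing imply
$$\|XX^T-A\|\ge\mu,\qquad f(X)\ge f^*+\tfrac12(\mu^2-\lambda_{k+1}^2).\tag{8}$$

The objective need not decrease in a GN step, but the compression of $A$ to $\mathcal R(X)^\perp$ does.

**PROPOSITION 2.1.** *For $y\perp\mathcal R(X)$ let $p=K^Ty$ and $y^+=y-p$. The map $y\mapsto y^+$ is a bijection from $\mathcal R(X)^\perp$ onto $\mathcal R(X^+)^\perp$, and*
$$\|y^+\|^2=\|y\|^2+\|p\|^2,\qquad (y^+)^TAy^+=y^TAy-(\tfrac2\alpha-1)\|X^Tp\|^2.\tag{9}$$
*Consequently,*
$$\mu_+\le\mu,\qquad e_+\le e-(\tfrac2\alpha-1)\|KX\|_F^2.\tag{10}$$

*Proof.* Since $p\in\mathcal R(X)$, the first identity holds and the map is injective. Moreover $(y^+)^T(I+K)X=y^TKX-p^TX=0$, so the map is onto $\mathcal R(X^+)^\perp$.

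With $\xi=X^Tp$ we have
$$p=Y\xi,\qquad J\xi=\alpha Y^TAy.\tag{11}$$
Therefore
$$2p^TAy-p^TAp=\xi^T(\tfrac2\alpha J-\Psi)\xi=(\tfrac2\alpha-1)\|\xi\|^2.$$
This proves (9), and hence $\mu_+\le\mu$.

Apply the map to an orthonormal basis $V$ of $\mathcal R(X)^\perp$. The image $V_+$ satisfies $V_+^TV_+\succeq I$. Hence
$$\operatorname{tr}B_+\le\operatorname{tr}(V_+^TAV_+)=\operatorname{tr}B-(\tfrac2\alpha-1)\|KX\|_F^2.\qquad\square$$

**PROPOSITION 2.2.** *It holds that*
$$\sigma_{\min}^2(X^+)\ge(1-\alpha)\sigma_{\min}^2(X)+\alpha h.\tag{12}$$
*If $X^0$ ranges over a compact set of full-rank matrices, then all iterates, for all step sequences, lie in one compact set of full-rank matrices.*

*Proof.* Compress (5) to $\mathcal R(X)$ and use $\sigma_{\min}(X^+)\ge\sigma_{\min}(PX^+)$ to obtain (12). Thus
$$\sigma_{\min}(X^i)\ge\sigma:=\min\{\sigma_{\min}(X^0),\sqrt{\lambda_n}\}.$$
By (2), $\|X^{i+1}\|\le(1-\alpha^i/2)\|X^i\|+\alpha^i\lambda_1/\sigma$. Hence $\|X^i\|\le\max\{\|X^0\|,2\lambda_1/\sigma\}$. □

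The last proposition describes the scaling of the iterates. It compares the unit step with Newton's iteration for the square root [1], which acts on $\Psi$ through $\varphi(x)=4x/(1+x)^2$. We will use it after normalizing $\lambda_k=1$.

**PROPOSITION 2.3.** *Let $\alpha=1$, $\mu\le2$ and $h\ge1/2$, and put $\nu(z)=\|A^{1/2}z\|+\sqrt2\|z\|$. Then:*

(i) *$\|Y_+\|^2\le2$ and $\|\Psi_+\|\le5$.*

(ii) *For all $z\in\mathbb R^n$, $\|A^{1/2}Pz\|\le\nu(z)$ and $\|(X^+-\frac12X)^Tz\|\le\frac12\|\Psi\|^{1/2}\nu(z)$.*

(iii) *If also $\|Y\|^2\le2$ and $\|KX\|\le1$, then $\|\Psi_+-\varphi(\Psi)\|\le16\|KX\|^2$.*

*Proof.* By (5),
$$I-\Psi_+=Y_+^TSS^TY_+-Y_+^TBY_+.\tag{13}$$
Together with (12), this gives (i).

Part (ii) follows from $\|A^{1/2}P^\perp z\|\le\sqrt2\|z\|$ and $X^+-\frac12X=\frac12(I+P^\perp)AY$.

For (iii), let $\epsilon=\|KX\|$. Since $K=KXY^T$, we have $\|P^\perp Y_+\|\le\|K\|\|Y_+\|\le2\epsilon$. By (4),
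$$Y_+^TS=I-J^{-1}+Y_+^TKX.$$
The last term has norm at most $2\epsilon^2$. Also $\|I-J^{-1}\|\le1$ and $I-(I-J^{-1})^2=\varphi(\Psi)$. Substitution in (13) leaves an error of at most $4\epsilon^2+4\epsilon^4+8\epsilon^2\le16\epsilon^2$. □

## 3. Warm-Start Analysis.

We state the results first and prove them in the subsections that follow.

**THEOREM 3.1.** *Let $\mathcal U$ denote a $k$-dimensional subspace of $\mathbb R^n$.*

(a) *If $\mu(\mathcal U)<\lambda_k$, then $X^i(X^i)^T\to A_k$ for every basis $X^0$ of $\mathcal U$ and every step sequence.*

(b) *For almost every $\mathcal U$ with $\mu(\mathcal U)>\lambda_k$, and every admissible rule, there is a basis $X^0$ of $\mathcal U$ with $\sigma_{\min}(X^0)>\sqrt{\lambda_n}$ such that*
$$\|X^i(X^i)^T-A\|\ge\lambda_k,\qquad f(X^i)\ge f^*+\tfrac12(\lambda_k^2-\lambda_{k+1}^2)\qquad\text{for all }i\ge0.$$

By (12), the iterates in (b) never trigger the rank correction of [3, Algorithm 1], whose threshold is below $\sqrt{\lambda_n}$. Thus (b) applies to both algorithms of [3].

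**COROLLARY 3.2.** *Fix an admissible rule. The largest $\theta_*\in[0,\pi/2]$ such that $f(X^i)\to f^*$ for every full-rank $X^0$ with $\theta(X^0)<\theta_*$ is given by*
$$\sin^2\theta_*=\frac{\lambda_k-\lambda_{k+1}}{\lambda_1-\lambda_{k+1}}.$$

The remaining results concern the unit step.

**THEOREM 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha^i\equiv1$, $\lambda_1\ge2\lambda_k$, $\chi\ge3$ and $0<\delta\le c/\Gamma$, with $\Gamma$ as in (3). Every start with $s(X^0)\le\delta$ and $\operatorname{mis}(X^0)\le\chi$ satisfies*
$$f(X^i)\to f^*,\qquad \sup_i s(X^i)\le C\,\Gamma\delta.$$
*Some such start satisfies $\sup_i s(X^i)\ge c\,\Gamma\delta$.*

**THEOREM 3.4.** *Let $k\ge2$. For almost every $\mathcal U$ with $\theta_0:=\theta(\mathcal U)<\pi/8$ and every orthonormal basis $X^0$ of $\mathcal U$, the second unit-step iterate for the matrix $A+tq_1q_1^T$ satisfies*
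$$\liminf_{t\to\infty}\theta(X^2)\ge\pi/2-3\theta_0 .$$

Neither the dominant eigenspace nor the bound (1) depends on $t$.

**THEOREM 3.5.** *There is an absolute constant $c>0$ with the following property. Let $U^TU=I$, $\theta(U)\le c$ and $X^0=U(U^TAU)^{1/2}$. Then the unit-step iterates satisfy*
$$\tan\theta(X^i)\le2(\lambda_{k+1}/\lambda_k)^i\tan\theta(X^0)\qquad\text{for all }i\ge0 .$$

### 3.1. The Safe Set.

Call a full-rank $X$ *safe* if $\mu(X)<\lambda_k$. Then $Q^TX$ is nonsingular, because a unit vector in $\mathcal R(Q)\cap\mathcal R(X)^\perp$ would give $\mu\ge\lambda_k$. So a safe matrix has a sign
$$\operatorname{sg}(X)=\operatorname{sign}\det(Q^TX)\in\{-1,1\}.$$
By (10), the whole segment from a safe $X$ to $X+S(X)$ is safe. Hence *GN steps preserve both safety and sign.*

Let $\tau_i=\sum_{j<i}\alpha^j$. We say that $X^0$ is *attracted with sign* $\varsigma$ if for each $\eta>0$ there is a $\tau$ such that, for every step sequence,
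$$\tau_i\ge\tau\quad\Longrightarrow\quad\theta(X^i)\le\eta\ \text{ and }\ \operatorname{sign}\det(Q^TX^i)=\varsigma .$$

**LEMMA 3.6.** *A safe $X^0$ is attracted with sign $\operatorname{sg}(X^0)$, and $\tau$ can be chosen uniformly on compact sets of safe matrices. Moreover, $X^i(X^i)^T\to A_k$.*

*Proof.* Fix a compact set of safe starts, on which $\mu\le\bar\mu<\lambda_k$. Since $P^\perp AP=(NJ^{-1})JX^T$, Propositions 2.1 and 2.2 give a constant $\beta>0$, independent of the steps, such that
$$e_{i+1}\le e_i-\alpha^i\|N_iJ_i^{-1}\|_F^2\le e_i-\beta\alpha^i\|P_i^\perp AP_i\|_F^2 .$$
The only invariant subspace with $\mu\le\bar\mu$ is $\mathcal R(Q)$. For each $\epsilon>0$, therefore, $\|P^\perp AP\|_F$ has a positive lower bound on the compact set of subspaces with $\mu\le\bar\mu$ and $e\ge\epsilon$. Thus $e_i<\epsilon$ once $\tau_i$ exceeds a uniform bound. By (7), this proves the first assertion.

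Now fix a trajectory and let $D_i=X^i(X^i)^T-A_k$. We have $A-B_i\to A_k$ and $N_i\to0$, so (5) becomes
$$D_{i+1}=(1-\alpha^i)D_i+(\alpha^i)^2S_iS_i^T+\alpha^io(1).$$
Since $\sum\alpha^i=\infty$, it follows that $\liminf\lambda_{\min}(D_i)\ge0$.

From $I-\Psi_i=Y_i^TD_iY_i+o(1)$ we get $0\prec\Psi_i\preceq(1+o(1))I$. Hence $(I-\Psi_i)^2\preceq I-\Psi_i+o(1)I$, and
$$\|S_i\|_F^2=\tfrac14\operatorname{tr}\big(X^i(I-\Psi_i)^2(X^i)^T\big)+\|N_i\|_F^2\le\tfrac14\operatorname{tr}D_i+o(1).$$
Therefore $\operatorname{tr}D_{i+1}\le(1-\frac34\alpha^i)\operatorname{tr}D_i+\alpha^io(1)$, which gives $\limsup\operatorname{tr}D_i\le0$. Together with the bound on $\lambda_{\min}(D_i)$, this implies $D_i\to0$. □

We will use a standard consequence of the discrete Gronwall inequality. Consider a recursion $X^{i+1}=X^i+\alpha^iG_\epsilon(X^i)$, with $G_\epsilon(X)$ smooth in $(\epsilon,X)$ for $X$ of full rank. Suppose that for $\epsilon=0$ and a given start, the iterates with $\tau_i\le\tau+1$ lie in one compact set of full-rank matrices, for all step sequences. Then these iterates depend continuously on $\epsilon$ and on the start, at that point, *uniformly in the step sequence*.

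In particular, the starts attracted with a given sign form an open set. Indeed, choose $\eta$ so small that $\theta\le2\eta$ implies safety. At the first index with $\tau_i\ge\tau$, the iterates from nearby starts lie in a compact set of safe matrices of that sign, and Lemma 3.6 applies.

### 3.2. Freezing a Column.

For a unit vector $w$, let $A_w$ be the compression of $A$ to $w^\perp$.

**LEMMA 3.7.** *Let $k\ge2$ and $w^Tq_k\ne0$. Then*
$$\lambda_{k-1}(A_w)\ge\lambda_k>\lambda_k(A_w).\tag{14}$$
*Let $Q'$ be an orthonormal basis of the dominant $(k-1)$-dimensional eigenspace of $A_w$. Then $[Q',w]$ is safe.*

*Suppose that $X'$ has $k-1$ columns in $w^\perp$ and is attracted, for the matrix $A_w$, with sign $\varsigma$ relative to $Q'$. Then for all large $t$ the start $[X',tw]$ is attracted, for $A$, with sign $\varsigma\cdot\operatorname{sg}([Q',w])$.*

*Proof.* The first inequality in (14) is interlacing. If the second failed, $A-\lambda_kI$ would be positive semidefinite on a $k$-dimensional subspace of $w^\perp$. That subspace meets $\operatorname{span}\{q_k,\dots,q_n\}$ in a nonzero vector. By the eigenvalue gap this vector is a multiple of $q_k$, contradicting $w^Tq_k\ne0$. Since $\mu([Q',w])=\lambda_k(A_w)$, the matrix $[Q',w]$ is safe.

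Write $X^i=\hat X^i\operatorname{diag}(I,t)$ and $\epsilon=t^{-2}$. Then $\hat X^0=[X',w]$, and (2) becomes
$$\hat X^+=\hat X+\alpha\left((I-\tfrac12P)A\hat Y\operatorname{diag}(I,\epsilon)-\tfrac12\hat X\right),\qquad\hat Y=\hat X(\hat X^T\hat X)^{-1}.$$
The right-hand side is smooth at $\epsilon=0$.

For $\epsilon=0$ the iterates have the form
$$\hat X^i=[X'^{\,i}+w\ell_i^T,\ \pi_iw],\qquad w^TX'^{\,i}=0,\qquad \pi_i=\prod_{j<i}(1-\alpha^j/2)\in[e^{-\tau_i},1].$$
Here $P=P'+ww^T$, and the first $k-1$ columns of $\hat Y$ are $Y'$, where primes refer to $X'^{\,i}$. Projection onto $w^\perp$ shows that $X'^{\,i}$ is exactly the GN sequence for $A_w$. Projection onto $w$ gives
$$\ell_{i+1}=(1-\tfrac{\alpha^i}2)\ell_i+\tfrac{\alpha^i}2(Y_i')^TAw,$$
so $\ell_i$ is bounded. By Proposition 2.2, the compactness needed for the Gronwall argument holds on bounded intervals of $\tau_i$.

Choose $\tau$ large, and consider the first index with $\tau_i\ge\tau$. For $\epsilon=0$, the matrix $\hat X^i$ is a matrix close to $[Q',w]$ times a $k\times k$ matrix whose determinant has sign $\varsigma$. So, for all step sequences, it lies in one compact set of safe matrices of sign $\varsigma\cdot\operatorname{sg}([Q',w])$. The same then holds for each sufficiently small $\epsilon>0$, and for the corresponding $X^i$. Lemma 3.6 finishes the proof. □

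### 3.3. The Exact Radius.

Fix a number $\sigma_0>0$. Call $\mathcal U$ *two-sided* if it has two equally oriented bases, both with $\sigma_{\min}>\sigma_0$, that are attracted with opposite signs. The two-sided subspaces form an open, hence measurable, set.

**LEMMA 3.8.** *Almost every $\mathcal U$ with $\mu(\mathcal U)>\lambda_k$ is two-sided.*

*Proof.* There are no such subspaces for $k=1$. We use induction on $k\ge2$, for all $n$ and $A$. Write $\mu=\mu(\mathcal U)$, and let $v\perp\mathcal U$ be a unit vector with $v^TAv=\mu$. Then $Av-\mu v\in\mathcal U$.

*The case $k=2$.* We first show that $q_2^Tv\ne0$ outside a null set. If $v$ is an eigenvector of $A$, then $v=\pm q_1$ and $\mathcal U\perp q_1$, which is a null condition. Otherwise $\mathcal U$ is spanned by $Av-(v^TAv)v$ and a unit vector orthogonal to both $v$ and $Av$. With $v\perp q_2$, such subspaces depend smoothly on $(n-2)+(n-3)$ parameters. The Grassmannian has dimension $2n-4$, so they form a null set.

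Assume then that $q_2^Tv\neq0$. Write $Av=\mu v+\beta w$, with $\beta>0$ and a unit vector $w\in\mathcal U$. We have
$$\beta\, q_2^Tw=(\lambda_2-\mu)q_2^Tv\ne0.$$
The vector $v$ is an eigenvector of $A_w$ with eigenvalue $\mu>\lambda_2$. By (14), this eigenvalue is the largest and is simple.

Complete $w$ to an orthonormal basis $[u,w]$ of $\mathcal U$, and rotate it:
$$u_\epsilon=u\cos\epsilon+w\sin\epsilon,\qquad w_\epsilon=w\cos\epsilon-u\sin\epsilon .$$
For small $\epsilon$, let $(\mu_\epsilon,v_\epsilon)$ be the dominant eigenpair of $A_{w_\epsilon}$, chosen continuously with $v_0=v$. The vector $v$ lies in $w_\epsilon^\perp$ and has Rayleigh quotient $\mu$. For $\epsilon\ne0$ it is not an eigenvector of $A_{w_\epsilon}$, because $u_\epsilon^TAv=\beta\sin\epsilon$. Hence $\mu_\epsilon>\mu$, and
$$0<(\mu_\epsilon-\mu)\,v^Tv_\epsilon=\beta\,w^Tv_\epsilon=\beta\sin\epsilon\;u_\epsilon^Tv_\epsilon .$$

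So $u_\epsilon^Tv_\epsilon$ has the sign of $\epsilon$. A single column is safe exactly when it is not orthogonal to the dominant eigenvector. Thus $(\sigma_0+1)u_\epsilon$ is attracted for $A_{w_\epsilon}$, with the sign of $\epsilon$ relative to $v_\epsilon$.

By Lemma 3.7, for large $t$ the basis $[(\sigma_0+1)u_\epsilon,\,tw_\epsilon]$ is attracted with sign
$$\operatorname{sign}(\epsilon)\cdot\operatorname{sg}([v_\epsilon,w_\epsilon]).$$
The second factor is constant near $\epsilon=0$, and all these bases are equally oriented. Hence $\mathcal U$ is two-sided.

*The case $k\ge3$.* Outside a null set, $\mu$ is a simple eigenvalue of $B$. To see this, consider two possibilities.

- Suppose $\mu=\lambda_j$ for some $j<k$. Then $\det(V^T(A-\lambda_jI)V)=0$ for a basis $V$ of $\mathcal U^\perp$. This polynomial is nonzero at $V=[q_{k+1},\dots,q_n]$, so its zero set is null.
- Suppose $\mu$ is multiple and is not an eigenvalue of $A$. Then $X^T(A-\mu I)^{-1}X$ has corank at least two for a basis $X$ of $\mathcal U$. The map $(X,\sigma)\mapsto X^T(A-\sigma I)^{-1}X$ is a submersion into the symmetric matrices, where corank at least two has codimension three. These $X$ therefore form a null set.

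Let $\mu$ be simple. The form $A-\mu I$ is negative definite on $\mathcal U^\perp\cap v^\perp$, and it has at least $n-k+1$ negative eigenvalues. So this subspace extends to a negative definite subspace $\mathcal V$ of dimension $n-k+1$. Since $k\ge3$, there is a unit vector $w$ orthogonal to $\mathcal V$ and to $v$. It lies in $\mathcal U$ and satisfies $\lambda_{k-1}(A_w)<\mu$. Discarding also the subspaces orthogonal to $q_k$, we obtain a nonempty open set of unit vectors $w\in\mathcal U$ with
$$w^Tq_k\ne0,\qquad\lambda_{k-1}(A_w)<\mu(\mathcal U).\tag{15}$$

Now fix $w$ with $w^Tq_k\ne0$. By (14), $A_w$ has a gap at index $k-1$. For $\mathcal U\ni w$, the value of $\mu$ for the pair $(A_w,\mathcal U\cap w^\perp)$ equals $\mu(\mathcal U)$. By induction and Lemma 3.7, almost every $\mathcal U\ni w$ satisfying (15) is two-sided.

Apply Fubini's theorem to the invariant measure on pairs $(w,\mathcal U)$ with $w\in\mathcal U$. For almost every $\mathcal U$ that is not two-sided, the vectors $w$ satisfying (15) form a null set. Comparison with the open set found above proves the lemma. □

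*Proof of Theorem 3.1.* Part (a) is Lemma 3.6.

For (b), take $\sigma_0=\sqrt{\lambda_n}$ and let $\mathcal U$ be two-sided. Let $\mathcal B$ be the set of bases of $\mathcal U$ that have $\sigma_{\min}>\sigma_0$ and the orientation of the two given bases. This set is path connected, since the matrices of positive determinant are path connected and any path can be scaled up.

Fix an admissible rule. Let $\mathcal B_\pm$ consist of the starts in $\mathcal B$ for which some iterate is safe with sign $\pm1$. These two sets are open, because each iterate is continuous in $X^0$. They are disjoint, because safety and sign are preserved. They are nonempty, because $\mathcal U$ is two-sided.

They therefore cannot cover the connected set $\mathcal B$. A start outside both has $\mu(X^i)\ge\lambda_k$ for all $i$, and (8) gives the claim. □

*Proof of Corollary 3.2.* A unit vector $y\perp\mathcal U$ has $\|Q^Ty\|\le\sin\theta(\mathcal U)$. Hence
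$$\mu(\mathcal U)\le\lambda_{k+1}+(\lambda_1-\lambda_{k+1})\sin^2\theta(\mathcal U).\tag{16}$$
So every start with $\theta<\theta_*$ is safe. This settles the case $\lambda_1=\lambda_k$, where $\theta_*=\pi/2$.

Otherwise, note that equality holds in (16) for
$$\mathcal U=\operatorname{span}\{q_1\cos\theta+q_{k+1}\sin\theta,\ q_2,\dots,q_k\}.$$
For every $\theta'>\theta_*$, the open set of subspaces with $\theta<\theta'$ and $\mu>\lambda_k$ is thus nonempty. Theorem 3.1(b) supplies a failing start in it. □

### 3.4. A Local Estimate Independent of the Gap.

From here on $\alpha^i\equiv1$. In this subsection and the next we scale $A$ and $XX^T$ by a common factor so that $\lambda_k=1$, and we put $\rho=\lambda_{k+1}$.

Let $Q_\perp=[q_{k+1},\dots,q_n]$, $\Lambda=Q^TAQ$ and $\Lambda_\perp=Q_\perp^TAQ_\perp$. For $\theta(X)<\pi/2$ define
$$Z=Q_\perp^TX(Q^TX)^{-1},\qquad F=Z\Lambda^{1/2},\qquad\mathcal LF=\Lambda_\perp F\Lambda^{-1}.$$
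Then $\tan\theta=\|Z\|\le\|F\|$ and $s\le\|F\|_F$. Subspace iteration maps $F$ to $\mathcal LF$. Let $\|\cdot\|_\bullet$ denote either the spectral or the Frobenius norm.

The rows of $Q_\perp^T-ZQ^T$ span $\mathcal R(X)^\perp$, and its singular values are at least one. Furthermore,
$$(Q_\perp^T-ZQ^T)AY=(\mathcal LF-F)\Lambda^{1/2}Q^TY,\qquad\|\Lambda^{1/2}Q^TY\Psi^{-1/2}\|\le1.$$
Hence
$$\|N\Psi^{-1/2}\|_\bullet\le\|(I-\mathcal L)F\|_\bullet\le2\|F\|_\bullet.\tag{17}$$

**LEMMA 3.9.** *There are absolute constants $\eta_0,C_0>0$ with the following property. If $\|F_0\|\le\eta$ and $\|\Psi_0-I\|\le\eta$ for some $\eta\le\eta_0$, then*
$$\|F_i\|_\bullet\le\|F_0\|_\bullet\prod_{j=1}^{i}\left(\rho+\frac{C_0\eta}{j^2}\right)\qquad\text{for all }i .$$

*Proof.* Consider one step at which $\|F\|$ and $m:=\|\Psi-I\|$ are below a small absolute constant. Then
$$\mu\le1+\|F\|^2,\qquad h\ge(1+\|F\|^2)^{-1},\qquad\|Y\|^2\le\|\Psi\|/h,\qquad\|KX\|\le2\|N\|.$$
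So Proposition 2.3(iii) applies. With (17) it gives
$$m_+\le m^2+C\|(I-\mathcal L)F\|^2.\tag{18}$$

The range of $X^+$ is that of $X^+J^{-1}\Psi=AY+D$, where $D=N(\Psi-I)(\Psi+I)^{-1}$. Let $\tilde Z=\Lambda_\perp Z\Lambda^{-1}$. Since $(Q_\perp^T-\tilde ZQ^T)AY=0$, the matrix $E=F_+-\mathcal LF$ satisfies
$$E\,\big(\Lambda^{1/2}Q^TY+\Lambda^{-1/2}Q^TD\big)=(Q_\perp^T-\tilde ZQ^T)D .$$
We have $\Psi\preceq(1+\|Z\|^2)\,Y^TQ\Lambda Q^TY$, and $\|D\|$ is small. So the matrix multiplying $E$ has smallest singular value at least $1/2$, which also shows that $F_+$ is defined. Thus
$$F_+=\mathcal LF+E,\qquad\|E\|_\bullet\le Cm\|(I-\mathcal L)F\|_\bullet.\tag{19}$$

We also need the smoothing estimate familiar from parabolic problems,
$$\|\mathcal L^i(I-\mathcal L)F\|\le\frac{2\|F\|}{i+1}.\tag{20}$$
It follows from the identity $(I-\mathcal L)F=(I-\Lambda_\perp)F+\Lambda_\perp F(I-\Lambda^{-1})$ and the bound $x^i(1-x)\le1/(i+1)$ on $[0,1]$.

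We claim that, for small $\eta_0$,
$$\|F_i\|\le2\eta,\qquad\|(I-\mathcal L)F_i\|\le\frac{3\eta}{i+1},\qquad m_i\le\frac{\eta}{(i+1)^2}.$$
This holds for $i=0$. Suppose that it holds for all $j<i$. Then (18) gives $m_i\le C\eta^2/i^2$, which implies the third bound. By (19),
$$F_i=\mathcal L^iF_0+\sum_{j<i}\mathcal L^{i-1-j}E_j,\qquad\|E_j\|\le\frac{C\eta^2}{(j+1)^3}.$$
This gives the first bound. Using (20) and $(i-j)(j+1)\ge i$, we get
$$\|(I-\mathcal L)F_i\|\le\frac{2\eta}{i+1}+\sum_{j<i}\frac{C\eta^2}{(i-j)(j+1)^3}\le\frac{2\eta}{i+1}+\frac{C\eta^2}{i},$$
which gives the second.

Finally, (19) yields $\|F_{i+1}\|_\bullet\le(\rho+Cm_i)\|F_i\|_\bullet$, and the lemma follows. □

*Proof of Theorem 3.5.* Let $\zeta=\tan\theta(X^0)$. Here $\Psi_0=I$, so $X^1=AY_0$ and $F_1=\Lambda_\perp Z_0\Lambda^{-1/2}$. In particular $\|F_1\|\le\rho\zeta$.

The matrix $V=A^{1/2}Y_0$ has orthonormal columns, and $X^1=A^{1/2}V$. Write $AV(V^TAV)^{-1}=V+G$, where $V^TG=0$. Then
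$$\Psi_1=(V+G)^T(V+G)=I+G^TG,$$
and $\|G\|$ is the tangent of the largest angle between $\mathcal R(V)$ and $\mathcal R(AV)$. Both subspaces have $\tan\theta\le\sqrt\rho\,\zeta$. For $\zeta\le1/9$ we conclude that
$$\|\Psi_1-I\|\le9\rho\zeta^2\le\rho\zeta.$$

Apply Lemma 3.9 at $X^1$ with $\eta=\rho\zeta$. For $i\geq 1$ it gives $\tan\theta(X^i)\le\rho^i\zeta\exp(2C_0\zeta)$. This is at most $2\rho^i\zeta$ when $c$ is small. □

### 3.5. The Amplification Factor.

We now prove Theorem 3.3. Write
$$\kappa=\lambda_1\ge2,\qquad\gamma=1-\rho,\qquad\Delta=\kappa-\rho\in[\kappa/2,\kappa].$$
Then $\Gamma^2=\kappa/(\gamma+1/\log\chi)\ge\kappa/2$.

*Proof of the upper bound.* By (7) and (10), $e_i\le e_0\le\kappa\delta^2$ for all $i$.

If $\gamma\ge1/\log\chi$, then $s_i^2\le\kappa\delta^2/\gamma\le2\Gamma^2\delta^2$. For small $c$ we also have $e_0<\gamma$, so the start is safe by (7), and we are done.

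Assume that $\gamma<1/\log\chi$, and put
$$\epsilon=\delta\sqrt{\kappa\log\chi}\le\sqrt2\,\Gamma\delta.$$
This is as small as we wish, and $e_i\le\epsilon^2/\log\chi$. By (7), $\mu_i\le2$ and $h_i\ge1/2$ for all $i$. Propositions 2.1 and 2.3 give
$$\sum_{i\ge0}\|K_iX^i\|_F^2\le\frac{\epsilon^2}{\log\chi},\qquad\|Y_i\|^2\le2,\quad\|\Psi_i\|\le5\quad(i\ge1).\tag{21}$$

We first bound the time needed to correct the scaling. Let $\omega_i=\max_{z\ne0}\|(X^i)^Tz\|/\nu(z)$. Proposition 2.3(ii) gives
$$\omega_0,\omega_1\le\sqrt\chi,\qquad\omega_{i+1}\le(\omega_i+\sqrt5)/2\quad(i\ge1).$$
Hence $\omega_i\le4$ for $i\ge1+\log\chi$. On $\mathcal R(X^i)$ we have $\nu(z)\le3\|A^{1/2}z\|$, so the spectrum of $\Psi_i$ then lies in $[1/144,5]$.

The iterates of $\varphi$ converge to $1$ uniformly on this interval. Also $\|\Psi_{i+1}-\varphi(\Psi_i)\|\le16\epsilon^2$ by Proposition 2.3(iii). By Weyl's inequality, for small $\epsilon$ a fixed number of further steps reaches an index $i_0\le C\log\chi$ with $\|\Psi_{i_0}-I\|\le\eta_0$.

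Next we bound the motion of the range up to that index. Since $s$ is the distance to $\mathcal R(Q)$ in the metric $\|P-P'\|_F/\sqrt2$, we have $s_{i+1}\le s_i+\|K_i\|_F$. For the first step, write
$$K_0=2\,(N_0\Psi_0^{-1/2})\,\Psi_0(I+\Psi_0)^{-1}\,(Y_0\Psi_0^{-1/2})^T .$$
Here $\|Y_0\Psi_0^{-1/2}\|^2=1/h_0\le2$, so (17) gives $\|K_0\|_F\le C\|F_0\|_F\le C\epsilon$. For $i\ge1$ we have $\|K_i\|_F\le\sqrt2\|K_iX^i\|_F$. The Cauchy-Schwarz inequality and (21) now yield
$$s_i\le C\epsilon\qquad(i\le i_0).$$

At $i=i_0$, the identity $Q^TP^\perp Q=Z^TZ(I+Z^TZ)^{-1}$ and (6) give
$$\|F\|_F^2\le(1+\|Z\|^2)\sum_{j\le k}\lambda_j\|P^\perp q_j\|^2\le2(e+s^2)\le C\epsilon^2 .$$
Apply Lemma 3.9 at $X^{i_0}$ with $\eta=\eta_0$. It shows that $s_i\le C\epsilon$ for all later $i$ and that $s_i\to0$. The iterates therefore become safe, and $f(X^i)\to f^*$. □

*Proof of the lower bound.* Take $k-2$ of the columns to be $\sqrt{\lambda_j}q_j$ for $2\le j<k$, and the other two in $\operatorname{span}\{q_1,q_k,q_{k+1}\}$. The first group stays fixed and does not affect the second. We may thus assume that $n=3$, $k=2$ and $A=\operatorname{diag}(\kappa,1,\rho)$.

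Let $\mathcal R(X^0)=y_0^\perp$ with $y_0=(\delta,0,1)^T$, so that $s_0\le\delta$. Let $y_{i+1}=y_i-p_i$ be the normal vectors of Proposition 2.1. Then
$$s_i=(y_{i,1}^2+y_{i,2}^2)^{1/2}/\|y_i\|.$$

*A one-step example.* Let $U=[u,\,(0,1,0)^T]$ with $u=(1,0,-\delta)^T/\sqrt{1+\delta^2}$. The matrix $H=U^TAU$ is diagonal, with $H_{11}\ge1$ and $H_{22}=1$. Choose
$$X^0=UT^{1/2},\qquad T=H^{1/2}\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}H^{1/2},$$
so that $\operatorname{mis}(X^0)=2$. Then
$$p_0=2U(T+H)^{-1}U^TAy_0=\frac{16\zeta}{15\sqrt{H_{11}}}\,u-\frac{4\zeta}{15}(0,1,0)^T,\qquad\zeta=\frac{\Delta\delta}{\sqrt{\kappa+\rho\delta^2}}.$$
For small $c$ we have $0.49\sqrt\kappa\,\delta\le\zeta\le\sqrt\kappa\,\delta\le\sqrt2c$ and $\|y_1\|\le1.1$. Hence $s_1\ge\sqrt\kappa\,\delta/10$. This proves the lower bound whenever $\chi$ or $\Gamma$ is at most an absolute constant.

*An example with a long column.* Let $\chi$ and $\Gamma$ be large, and set
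$$L=\lfloor\tfrac12\log\chi\rfloor\ge10^4,\qquad b=\big((\gamma+10^4/L)/\Delta\big)^{1/2}.$$
Then $1/\Gamma\le b\le250/\Gamma$ and $\Delta b^2\le2$. We may assume that $b\le1/10$ and $\delta\le b/10$.

Put $w=(1,-b,-\delta)^T\in y_0^\perp$, and choose $X^0$ with
$$X^0(X^0)^T=P_0AP_0+t^2ww^T,\qquad t^2=\kappa\chi/12 .$$
For $z\perp y_0$ we have $w^Tz=(1+\delta^2)z_1-bz_2$, so $(w^Tz)^2\le(6/\kappa)z^TAz$. Hence $\operatorname{mis}(X^0)\le\chi$, and $\Psi_0\preceq I$. For $z\perp w$ we have
$$z^TAz\le\big(1+\Delta(b^2+\delta^2)\big)\|z\|^2\le4\|z\|^2,\qquad\|(X^0)^Tz\|=\|A^{1/2}P_0z\|.\tag{22}$$

Suppose, for a contradiction, that $s_i\le\delta/(10b)$ for all $i\le L$. Then $s_i\le1/100$, $h_i\ge1/2$ and $\mu_i\le\mu_0\le2$. So $\|Y_i\|^2\le2$ and $\|\Psi_i\|\le5$ for $0\le i\le L$. Summing the inequality in Proposition 2.3(ii) gives
$$\|(X^i-2^{-i}X^0)^Tz\|\le3\nu(z).\tag{23}$$

Let $\xi_i=(X^i)^Tp_i$. By (9), the nonnegative quantity $y_i^T(A-\rho I)y_i$ drops by at least $\|\xi_i\|^2$ at each step. Therefore
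$$\sum_i\|\xi_i\|^2\le\Delta\delta^2\le0.02.\tag{24}$$
By (9) and (11), it follows that $\|p_i\|\le0.2$, $1\le\|y_i\|\le1.03$ and $\nu(p_i)\le5\|\xi_i\|$.

The long column keeps $y_i$ close to the plane $w^\perp$. Indeed, (23) with $z=p_i$ gives
$$t|w^Tp_i|\le\|(X^0)^Tp_i\|\le16\cdot2^i\|\xi_i\|.$$
Since $w^Ty_0=0$, for large $\chi$ we obtain
$$|w^Ty_i|\le56\cdot2^L\chi^{-1/2}\delta\le\delta/10\qquad(i\le L).$$
The assumed bound on $s_i$ gives $|y_{i,2}|\le\delta/(9b)$ and $|y_{i,3}|\ge0.99$. The sign of $y_{i,3}$ stays positive because $\|p_i\|\le0.2$. Thus
$$y_{i,1}=by_{i,2}+\delta y_{i,3}+w^Ty_i\ge3\delta/4 .$$

This forces every step to be substantial. The vector
$$z=(b+\delta\beta,\ 1,\ \beta)^T,\qquad\beta=-\frac{by_{i,1}+y_{i,2}}{\delta y_{i,1}+y_{i,3}},$$
is orthogonal to both $w$ and $y_i$, and $|\beta|\le1/10$. By (22), Proposition 2.3(ii) and (23), we have $\nu(z)\le4$ and $\|(X^i)^Tz\|\le16$. Since $\gamma\le\Delta b^2$,
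$$z^TAy_i=z^T(A-\rho I)y_i=\Delta z_1y_{i,1}+\gamma y_{i,2}\ge\Delta b\delta/2 .$$
On the other hand, $z\in\mathcal R(X^i)$, so (11) gives
$$z^TAy_i=z^TX^iJ_i\xi_i\le48\|\xi_i\|.$$
It follows that
$$\sum_{i<L}\|\xi_i\|^2\ge\frac{L\Delta^2b^2\delta^2}{96^2}\ge\frac{10^4}{96^2}\,\Delta\delta^2>\Delta\delta^2 ,$$
which contradicts (24). Hence $s_i>\delta/(10b)\ge\Gamma\delta/2500$ for some $i\le L$. □

### 3.6. Orthonormal Starts.

In Theorem 3.4, the first step creates the long column by itself.

*Proof of Theorem 3.4.* Let $P$ be the projector onto $\mathcal U$, and put
$$r=P^\perp q_1,\qquad g=(I-\tfrac12P)q_1=\tfrac12(q_1+r).$$
The iteration commutes with right multiplication by orthogonal matrices. So we may take $X^0=U=[U',\,Pq_1/\|Pq_1\|]$, where $(U')^Tq_1=0$.

We assume that
$$(U')^TAr\ne0,\tag{25}$$
that is, that $PAP^\perp q_1$ and $Pq_1$ are linearly independent. This holds for $\mathcal U=\operatorname{span}\{q_1-q_k,\ q_k-q_{k+1},\ q_2,\dots,q_{k-1}\}$. By analyticity it holds for almost every $\mathcal U$. It implies $r\neq0$.

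Let $A(t)=A+tq_1q_1^T$. By (2),
$$X^1=[W,\ tx_t],\qquad W=\tfrac12U'+(I-\tfrac12P)AU',\qquad x_t\to x:=\|Pq_1\|g .$$
The matrix $U^T[W,x]$ is block triangular with positive definite diagonal blocks, so $[W,x]$ has full rank. Let $\bar P$ be the projector onto its range, and let $\bar Y$ consist of the first $k-1$ columns of its matrix $Y$. A second application of (2) gives
$$X^2/t\to[\bar g\,q_1^T\bar Y,\ x/2],\qquad\bar g=(I-\tfrac12\bar P)q_1 .$$

We check that $\bar Y^Tq_1\ne0$. Otherwise $\bar Pq_1=\beta g$ with
$$\beta=\frac{q_1^Tg}{\|g\|^2}=\frac{2(1+\|r\|^2)}{1+3\|r\|^2}\ge1,$$
and $W^T(q_1-\beta g)=0$. But $W^Tq_1=\frac12(U')^TAr$ and $W^Tg=\frac34(U')^TAr$, so this contradicts (25).

Thus both $g$ and $\bar g$ are limits of vectors in $\mathcal R(X^2)$. Since $\bar P^\perp g=0$, so is
$$z=2(g-\bar g)=r+\bar P^\perp r\ne0 .$$

It remains to locate $z$. By (1), the largest angle between $\mathcal U$ and $A(t)\mathcal U$ is at most $2\theta_0$. With $H=U^TA(t)U$, formula (4) gives
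$$\|K_0\|=2\|P^\perp A(t)U(I+H)^{-1}\|\le2\|P^\perp A(t)UH^{-1}\|\le2\tan2\theta_0\le\tan4\theta_0 .$$
So $r$ and $\bar P^\perp r$ make an angle of at most $4\theta_0$. Since $\|\bar P^\perp r\|\le\|r\|$, their sum $z$ is within $2\theta_0$ of $r$. Finally, $r\perp\mathcal U$, so $r$ makes an angle of at least $\pi/2-\theta_0$ with $\mathcal R(Q)$. The theorem follows. □

### 3.7. Discussions on the Results.

Theorem 3.1 also determines the level sets that can serve as the region $\Omega_*$ in [3, Theorem 4.2]. Every $X$ with
$$f(X)<f^*+\tfrac12(\lambda_k^2-\lambda_{k+1}^2)$$
has full rank, and is safe by (8). The bound cannot be raised, because it is the value of $f$ at the stationary point in which $q_{k+1}$ replaces $q_k$.

We do not claim that the failing bases have positive measure. Theorem 3.1 is therefore consistent with the reliable convergence from random starts reported in [3]. By continuity, however, open sets of bases near a failing one are delayed for arbitrarily many iterations. Beyond $\theta_*$, no iteration bound holds even on all compact sets of full-rank starts within a given angle.

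Continuity of the step size rule is used only in the final connectedness argument. A two-sided subspace has an open set of bases from which $\det(Q^TX)$ vanishes or changes sign, for *every* step sequence. Even with a discontinuous line search, the polygon through those iterates passes through a matrix with $\theta=\pi/2$.

The bases used for Theorem 3.1(b) may be very badly scaled. Theorem 3.3 shows that this is unavoidable when $\lambda_1\ge2\lambda_k$ and the relative gap is small. In that case, a unit-step failure with $s(X^0)\le2\sin\theta_*$ requires a mismatch exponential in $\lambda_k/(\lambda_k-\lambda_{k+1})$. The dependence on $\lambda_1/\lambda_k$ needs no such extreme scaling: a mismatch of two already amplifies the error by a factor of order $\sqrt{\lambda_1/\lambda_k}$ in one step.

## 4. Concluding Remarks.

The GN method and subspace iteration share an asymptotic factor, but their warm-start guarantees differ. For the GN method an accurate subspace is not enough, and the loss is governed by the spread of the wanted eigenvalues and by the scaling of the basis. Damping by an admissible rule leaves the worst-case radius unchanged. Rescaling the start to $U(U^TAU)^{1/2}$ gives a radius independent of the matrix, and the product $AU$ that it needs can be reused in the first step.

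We have not classified the subspaces with $\mu(\mathcal U)=\lambda_k$, nor those in the exceptional null set of Theorem 3.1(b). The constants in Theorems 3.3 and 3.5 are not optimized, and the best radius for rescaled starts remains open.
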